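# Optimal estimation of the support length of regression errors whose density vanishes linearly at the endpoints

Claude

*Autonomous unpublished manuscript*

**Abstract** Residuals of a nonparametric regression are known to be as good as the unobserved errors for estimating an error density with a given finite support. This article asks whether they are as good for estimating the length of that support. The errors are independent of a $d$-dimensional predictor whose density is bounded away from zero and infinity. The regression function has known Hölder smoothness $\beta>0$. The error density has known Hölder smoothness $\alpha>1$ on its support and vanishes at both endpoints with nonzero slopes. If $2(\alpha-1)\beta>d$, the minimax mean squared error has the same order $(n\ln n)^{-1}$ as for an oracle that observes the errors, and its sharp constant is found. The efficiency relative to the oracle is $1-\alpha d/[(\alpha-1)(2\beta+d)]$, which equals $1/3$ in the classical case $\alpha=2$, $\beta=d=1$. If $2(\alpha-1)\beta\le d$, the efficiency is zero, and the minimax rate is found up to a factor $n^{o(1)}$. In the classical case, under Lipschitz conditions in the predictor, the sharp constant extends to the average support length in a heteroscedastic model with errors depending on the predictor.

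**Keywords and phrases** Endpoint · Finite support · Oracle · Relative efficiency · Residuals · Sharp minimax

## 1 Introduction

Suppose that $(X_1,Y_1),\dots,(X_n,Y_n)$ are independent and identically distributed (iid) copies of a pair $(X,Y)$ satisfying

$$Y=m(X)+\xi. \tag{1}$$

Here $m$ is unknown, and the zero mean error $\xi$ is independent of $X$ and has an unknown density $f$ supported on $[a,a+b]$.

Efromovich (2005, 2007) showed that residuals can replace the errors in estimation of $f$ without changing the rate or even the sharp constant of the mean integrated squared error. Pointwise estimation was studied by Plancade (2009). In Efromovich (2007) the regression function has a bounded derivative, the error density is twice differentiable on $[a,a+b]$ and vanishes at its ends, and the interval is given. Usually the interval is not given, and its length $b$ is of interest in itself, since it is the width of the narrowest band that contains every response. It is natural to ask whether residuals can replace the errors in estimation of $b$.

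For direct observations from a density that vanishes linearly at an endpoint, the rate $(n\ln n)^{-1/2}$ goes back to Woodroofe (1972) for a location family and to Hall (1982) for a semiparametric model. Much less is possible with contaminated observations. A fixed Gaussian noise leads to logarithmic rates (Goldenshluger and Tsybakov, 2004). For a small noise and a density with a jump, Hall and Simar (2002) gave an estimator whose bias is of the order of the noise variance.

In regression, boundary curves can be estimated at nonparametric rates (Härdle et al., 1995; Hall and Van Keilegom, 2009; Jirak et al., 2014). In the setting of Efromovich (2007), with a linearly vanishing density, the corresponding rate is $n^{-1/3}$ up to logarithms. The closest results are those of Gayraud (1997) and Reiß and Selk (2017), who showed that the integral of a boundary can be estimated faster than the boundary itself. They require the density to jump at the boundary. To the best of our knowledge, neither the minimax rate nor the constant has been published for $b$ in model (1) with a linearly vanishing density.

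The aim of this article is to solve that problem. The oracle's rate is attainable exactly when $2(\alpha-1)\beta>d$, where $\alpha$ and $\beta$ are the smoothness indices of $f$ and $m$ and $d$ is the dimension of $X$. The oracle's constant is never attainable. With the smoothness used by Efromovich (2007), the regression data have one third of the efficiency of the errors. We also consider the heteroscedastic model of that paper,

$$Y=m(X)+\sigma(X)\xi, \tag{2}$$

where $\xi$ may depend on $X$.

Several ingredients have precedents. High-order moments were used for endpoint estimation by Girard et al. (2012), and our bias correction is a Richardson extrapolation. Pairs of close predictors are familiar from variance estimation (Robins et al., 2008; Shen et al., 2020). Their combination with a coarser polynomial fit appears in Dobriban et al. (2026); see also Aronow and Lopatto (2026). The lower bounds use moment matching, in the spirit of Lepski et al. (1999), and the van Trees inequality. The main new tool is Lemma 5, which bounds how much of the fine structure of $f$ near its endpoints remains visible when $m$ is unknown.

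Section 2 presents the estimators, the results and examples. Section 3 states five lemmas, and Sects. 4 and 5 contain the proofs.

## 2 Estimation of the support length

We describe the model and the oracle, list the assumptions, construct the estimators, and then state the results.

### 2.1 Nonparametric regression model

In model (1) the predictor has an unknown density $p$ on $[0,1]^d$, and the estimand is $b=b(f)$. The distances from the error to the endpoints are $U_-:=\xi-a$ and $U_+:=a+b-\xi$. The difficulty of the problem depends on the one-sided slopes of $f$ at the endpoints. Set

$$c_-:=f'(a),\qquad c_+:=-f'(a+b),\qquad v(f):=c_-^{-1}+c_+^{-1}.$$

We shall use the notation

$$\rho:=\frac{\beta}{2\beta+d},\qquad \tau:=n^{-\rho},\qquad q:=2+\frac{d}{\min(\beta,1)} .$$

Thus $\tau$ is the usual rate for estimating $m$. Also set $n_1:=\lceil n/\ln n\rceil$ and $n_2:=n-2n_1$.

### 2.2 Oracle

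Fix a small $\varepsilon>0$ and an integer $K\ge\max(\alpha,2/\varepsilon)$, and put $J:=2K+1$. Let $w_1,\dots,w_J$ solve the Vandermonde system

$$\sum_{j=1}^J w_j\,j^k=I(k=1),\qquad k=-K,\dots,K .$$

For a function $g$ of $s>0$ define

$$D[g(s)]:=s^{-1}\sum_{j=1}^J w_j\,g(js). \tag{3}$$

Applied to a linear combination of $s^{-K},\dots,s^K$, the operator $D$ returns the coefficient of $s$.

For a vector $\mathbf R=(R_l,\ 2n_1<l\le n)$, set $\hat M_\pm(s):=n_2^{-1}\sum_l e^{\pm sR_l}$ and

$$\hat b(\mathbf R,s_1):=\frac1\ell\int_{s_0}^{s_1}D\big[\ln\big(s^4\hat M_+(s)\hat M_-(s)\big)\big]\frac{ds}{s},\qquad s_0:=n^{1/(2\alpha)},\quad \ell:=\ln\frac{s_1}{s_0}. \tag{4}$$

The oracle applies (4) to the true errors, with $s_1=n^{1/2-\varepsilon}$.

To see why (4) also suits residuals, note that a residual is the error plus a small independent term $Z$. Hence

$$\ln Ee^{s(\xi+Z)}=s(a+b)+\ln Ee^{-sU_+}+\ln Ee^{sZ}.$$

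After $2\ln s$ is added, the second term expands in nonpositive powers of $s$. The third term expands in positive powers. So $D$ extracts $a+b+EZ$, whatever the law of $Z$. The lower endpoint gives $-a-EZ$, and $EZ$ cancels in the sum.

### 2.3 Assumptions

Fix $Q\ge3$. The Hölder ball $\mathcal H(\gamma,Q)$ consists of functions whose derivatives of orders $0,\dots,\lceil\gamma\rceil-1$ are bounded by $Q$, and whose derivatives of order $\lceil\gamma\rceil-1$ satisfy a Hölder condition with exponent $\gamma-\lceil\gamma\rceil+1$ and constant $Q$.

**Assumption A** Model (1) holds, $\xi$ is independent of $X$, $Q^{-1}\le p\le Q$ on $[0,1]^d$, and $m\in\mathcal H(\beta,Q)$ with $\beta>0$.

**Assumption B** The error density belongs to the class $\mathcal F_\alpha$, $\alpha>1$. This is the class of zero mean densities that vanish outside some interval $(a,a+b)$ with $Q^{-1}\le b\le Q$, belong to $\mathcal H(\alpha,Q)$ on $[a,a+b]$, and have slopes $c_\pm\ge Q^{-1}$.

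A density in $\mathcal F_\alpha$ is called a *pivot* if it is infinitely differentiable on $[a,a+b]$, is positive on $(a,a+b)$, and satisfies all bounds involving $Q$ strictly. An example is $\frac34(1-u^2)_+$.

For model (2), the following assumption replaces A and B.

**Assumption C** Model (2) holds with $d=1$ and $Q^{-1}\le p\le Q$. Given $X=x$, the density of $\sigma(X)\xi$ belongs to $\mathcal F_2$ and has slopes $c_\pm(x)$, and the support of $Y$ has endpoints $y_-(x)<y_+(x)$. The functions $p$, $c_\pm$ and $y_\pm$ are Lipschitz with constant $Q$.

Under Assumption C the estimand and the coefficient of difficulty are

$$B:=\int_0^1[y_+(x)-y_-(x)]\,dx,\qquad V:=\int_0^1\frac{c_-^{-1}(x)+c_+^{-1}(x)}{p(x)}\,dx .$$

If the conditional support of $\xi$ is $[a,a+b]$ for all $x$, then $B=b\int_0^1\sigma(x)dx$.

### 2.4 Residuals and estimators

Divide $[0,1]^d$ into cubes with side $h_0:=1/\lceil n^{1/(2\beta+d)}\rceil$. On each cube, let $\hat m$ be a least squares polynomial of degree $\lceil\beta\rceil-1$ based on the first $n_1$ observations. The residuals are $R_l:=Y_l-\hat m(X_l)$, $l>2n_1$. Every estimate of $b$ or $B$, including the oracle's, is finally projected onto $[0,2Q]$.

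If $2(\alpha-1)\beta>d$, which is the same as $\rho>1/(2\alpha)$, the estimator is

$$\hat b:=\hat b(\mathbf R,n^{\rho-\varepsilon}). \tag{5}$$

If $2(\alpha-1)\beta\le d$, only residuals with close predictors are compared. Set

$$t_*:=(\tau^q/n)^{1/(2\alpha+q)},\qquad h_1:=h_0\big/\big\lceil(\tau n^\varepsilon/t_*)^{1/\min(\beta,1)}\big\rceil ,$$

and divide each cube into cells with side $h_1$. Form $J$ pairs of disjoint groups of residuals, each group of size $N:=\lfloor n_2/(2J)\rfloor$. For each pair of groups compute

$$\check M(s):=N^{-2}\sum_{l,l'}I(X_l,X_{l'}\text{ lie in the same cell})\,e^{s(R_l-R_{l'})}, \tag{6}$$

where $l$ runs over the first group and $l'$ over the second. Then compute $D[\ln(s^4\check M(s))]$ at $s=1/t_*$, taking it to be zero if $\check M$ vanishes. The estimator $\check b$ is the median of these $J$ numbers.

For model (2), take $\alpha=2$ and $\beta=d=1$, and proceed in three steps.

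1. On each interval of length $h_0$, let $\hat y_-$ and $\hat y_+$ be the smallest and largest response among the first $n_1$ observations (zero if there is none). Put $\hat U_{\pm,l}:=\pm(\hat y_\pm(X_l)-Y_l)$.
2. Divide $[0,1]$ into bins of length $h_2:=1/\lceil n^{1/5}\rceil$. Let $N_{\pm,j}(x)$ count the indices $n_1<l\le2n_1$ with $X_l$ in the bin of $x$ and $jh_2<\hat U_{\pm,l}\le(j+1)h_2$. Define $1/\omega_\pm(x)$ as the projection of $[N_{\pm,2}(x)-N_{\pm,1}(x)]/(n_1h_2^3)$ onto $[Q^{-2},Q^2]$.
3. Let $\hat B$ be $\int_0^1(\hat y_+-\hat y_-)dx$ plus the right side of (4), computed with $s_1=n^{1/3-\varepsilon}$ and

$$\hat M_\pm(s):=n_2^{-1}\sum_{l>2n_1}\omega_\pm(X_l)\,e^{-s\hat U_{\pm,l}}. \tag{7}$$

### 2.5 Assertions

Define the minimax risk

$$\mathcal R_n:=\inf_{\tilde b}\ \sup_{p,m,f}\ E(\tilde b-b)^2/v(f).$$

The supremum is taken under Assumptions A and B, and the infimum is over all estimators based on the regression sample. Let $\mathcal R_n^*$ be the same risk for estimators based on $\xi_1,\dots,\xi_n$.

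**Theorem 1** *Let Assumptions A and B hold.*

(a) *The minimax risk for observed errors is*

$$\mathcal R_n^*=\frac{1+o(1)}{\big(\frac12-\frac1{2\alpha}\big)\,n\ln n}. \tag{8}$$

(b) *If $2(\alpha-1)\beta>d$, then*

$$\mathcal R_n=\frac{1+o(1)}{\big(\frac{\beta}{2\beta+d}-\frac1{2\alpha}\big)\,n\ln n},\qquad\text{and hence}\qquad\frac{\mathcal R_n^*}{\mathcal R_n}\to1-\frac{\alpha d}{(\alpha-1)(2\beta+d)} . \tag{9}$$

*For $0<\varepsilon<\rho-1/(2\alpha)$, the estimator (5) satisfies $E(\hat b-b)^2\le(1+o(1))v(f)/(n\ell)$ uniformly, where $\ell=(\rho-\varepsilon-1/(2\alpha))\ln n$. Also, $(n\ell/v(f))^{1/2}(\hat b-b)$ is asymptotically standard normal.*

*The lower bounds in (8) and (9) remain valid if $p$ is any known design density satisfying Assumption A, and if $f$, its endpoints and its slopes are required to be arbitrarily close to those of any given pivot.*

**Theorem 2** *Let Assumptions A and B hold and $2(\alpha-1)\beta\le d$. Then $\mathcal R_n^*/\mathcal R_n\to0$ and*

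$$\mathcal R_n=n^{-2\alpha(1+q\rho)/(2\alpha+q)+o(1)}. \tag{10}$$

*For every sufficiently small $\varepsilon$, the estimator $\check b$ has maximal risk $O(t_*^{2\alpha}n^{q\varepsilon})$.*

**Theorem 3** *With the supremum taken under Assumption C,*

$$\inf_{\tilde B}\ \sup\ E(\tilde B-B)^2/V=\frac{12+o(1)}{n\ln n}. \tag{11}$$

*For $0<\varepsilon<1/12$, the estimator $\hat B$ satisfies $E(\hat B-B)^2\le(1+o(1))V/[(1/12-\varepsilon)n\ln n]$ uniformly.*

Some comments are in order. First, part (a) of Theorem 1 is a minimax form of the phenomenon studied by Woodroofe (1972) and Hall (1982), and it serves as the benchmark. The contribution lies in the results for regression data.

Second, the constants have a simple meaning. Every dyadic range of distances from an endpoint carries the same amount of information about $b$. Distances above $n^{-1/(2\alpha)}$ are lost because $f$ is unknown. The oracle can use distances down to $n^{-1/2}$, below which there are hardly any observations. The statistician can use them only down to $\tau$. The efficiency is the ratio of the logarithmic lengths of these two ranges.

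Third, for every $\beta>0$ and every $d$, a sufficiently smooth error density makes $b$ estimable faster than $n^{-1/2}$, with no smoothness of the design. In contrast, root-$n$ estimation of the error variance under moment assumptions requires $\beta\ge d/4$ (Aronow and Lopatto, 2026).

Fourth, for $\beta\le1$ the rate (10) is $n^{-4\alpha\beta/(2(\alpha+1)\beta+d)+o(1)}$. For all $\beta$, the loss relative to the oracle is polynomial when $2(\alpha-1)\beta<d$.

Finally, the results have limits. They are asymptotic, and the estimators use $\alpha$, $\beta$ and $Q$. Theorem 2 does not identify logarithmic factors. The lower bound in Theorem 3 comes from a homoscedastic submodel, and local optimality at other points of model (2) is not claimed.

### 2.6 Examples

Let $\alpha=2$. For $\beta>d/2$ the efficiency is $(2\beta-d)/(2\beta+d)$, and the theorems give the following values.

| Data | Minimax risk | Efficiency |
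|---|---|---|
| True errors | $4/(n\ln n)$ | $1$ |
| $d=1,\ \beta=2$ | $20/(3n\ln n)$ | $3/5$ |
| $d=1,\ \beta=1$ | $12/(n\ln n)$ | $1/3$ |
| $d=2,\ \beta=1$ | $n^{-1+o(1)}$ | $0$ |
| $d=3,\ \beta=1$ | $n^{-8/9+o(1)}$ | $0$ |

The next example explains why the length is studied and not a single endpoint. Take a pivot $f_0$ and a smooth $g$ with compact support inside that of $f_0$, such that $\int g=0$ and $\int ug(u)du=1$. Let $m\equiv\theta$ and $f(u)=(f_0+\theta g)(u+\theta)$. Both endpoints of $f$ move by $-\theta$, while $Y$ has density $f_0+\theta g$, which has finite Fisher information. So a single endpoint cannot be estimated faster than $n^{-1/2}$, even when the regression function is constant.

## 3 Several technical results

Below, $C$ and $c$ denote generic positive constants. They may depend on $\alpha,\beta,d,Q,\varepsilon,K$ and, in the lower bounds, on the pivot. The sample size is assumed to be sufficiently large.

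**Lemma 1** *Each of the following holds with probability at least $1-Cn^{-2}$.*

(a) *Under Assumptions A and B, the function $Z:=m-\hat m$ satisfies $|Z|\le C\tau\ln n$. Also, for $x,x'$ in the same cube,*

$$|Z(x)-Z(x')|\le C\tau\ln n\,(|x-x'|/h_0)^{\min(\beta,1)} .$$

(b) *Under Assumption C, the functions $Z_\pm:=\pm(y_\pm-\hat y_\pm)$ satisfy $|Z_\pm|\le Cn^{-1/3}\ln n$, and $|p\,c_\pm\omega_\pm-1|\le Cn^{-1/5}\ln n$.*

**Lemma 2** (a) *Let $L_\pm(s):=Ee^{-sU_\pm}$. Uniformly over $f\in\mathcal F_\alpha$, as $s\to\infty$,*

$$s^2L_\pm(s)=c_\pm\big[1+O(s^{-\min(\alpha-1,1)})\big],\qquad D[\ln(s^2L_\pm(s))]=O(s^{-\alpha}).$$

(b) *If a random variable satisfies $|Z|\le z$, then $|D[\ln Ee^{sZ}]-EZ|\le Cs^Kz^{K+1}$ for all $s>0$.*

The next lemma describes the stochastic part of (4) in both models.

**Lemma 3** *Consider $n_2$ iid copies of $(X,U_-,U_+)$. Suppose that, given $X=x$, the variables $U_\pm$ are the distances to the endpoints for a variable with a density in $\mathcal F_\alpha$ and slopes $c_\pm(x)$. Let $\omega_\pm$ and $Z_\pm$ be nonrandom functions such that $c\le\omega_\pm\le C$ and $s_1|Z_\pm|\le n^{-\varepsilon/2}$, where $s_0n^{c}\le s_1\le n^{1/2-\varepsilon}$. Set*

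$$\hat M_\pm(s):=n_2^{-1}\sum_l\omega_\pm(X_l)e^{s(Z_\pm(X_l)-U_{\pm,l})},\qquad M_\pm:=E\hat M_\pm .$$

*Then*

$$\frac1\ell\int_{s_0}^{s_1}D\Big[\ln\frac{\hat M_+(s)\hat M_-(s)}{M_+(s)M_-(s)}\Big]\frac{ds}s=n_2^{-1}\sum_lW_l+\Delta_n,\qquad E\Delta_n^2\le Cn^{-1-2\varepsilon}.$$

*Here the $W_l$ are iid with zero mean, $|W_l|\le Cs_1$, and, uniformly,*

$$\ell\,EW_l^2=\sum_\pm\frac{E\{\omega_\pm^2(X)c_\pm(X)\}}{[E\{\omega_\pm(X)c_\pm(X)\}]^2}+o(1). \tag{12}$$

For the lower bounds, fix a pivot $f_0$ with support $[a_-,a_+]$. Write $b_0:=a_+-a_-$ and $v_0:=v(f_0)$. Put $\lambda(u):=(u-a_-)(a_+-u)/b_0$. Inside the support, $\lambda$ lies between half the distance to the nearer endpoint and that distance.

A density $\tilde f$ is called *regular* if it is supported on $[a_-,a_+]$ and satisfies

$$\tilde f\ge c\lambda,\qquad|\tilde f^{(k)}|\le C\lambda^{1-k},\quad k=0,\dots,K,$$

inside this interval. The pivot is regular. A function is called *$t$-balanced* if it is the sum of two functions, supported on $[a_--t,a_-+t]$ and $[a_+-t,a_++t]$ respectively, each orthogonal to all polynomials of degree less than $K$.

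Choose a smooth $\zeta$ that is supported on $[-1,1]$, equals one on $[-1/2,1/2]$, and satisfies $\int_0^1x^k\zeta(x)dx=0$ for $0\le k<K$. Then

$$g_t(u):=\big[\zeta((u-a_-)/t)+\zeta((a_+-u)/t)\big]\,I(a_-\le u\le a_+)$$

is $t$-balanced for small $t$.

Write $\mathrm{TV}$ for the total variation distance and $H^2(f,\tilde f):=\int(f^{1/2}-\tilde f^{1/2})^2$. Recall that $\mathrm{TV}\le H$ and that $H^2$ is subadditive over products. Suppose that $\tilde f$ is regular, that $|f-\tilde f|\le C\theta$ for a small $\theta$, and that the density $f$ vanishes outside $[a_--C\theta,a_++C\theta]$. Then

$$H^2(f,\tilde f)\le\int\min\big(|f-\tilde f|,\,(f-\tilde f)^2/\tilde f\big)\le C\theta^2\ln(1/\theta). \tag{13}$$

**Lemma 4** *If $t>0$ and $\theta/t^\alpha\ge0$ are sufficiently small, then there is $f_\theta\in\mathcal F_\alpha$ such that $f_\theta-f_0$ is $t$-balanced and*

$$b(f_\theta)=b_0+v_0\theta+O(\theta^2),\qquad\int|f_\theta-f_0-\theta g_t|\le C\theta^2 .$$

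*The values, endpoints and slopes of $f_\theta$ differ from those of $f_0$ by $O(\theta)$.*

**Lemma 5** *Let $n^{-1}\le t\le\tau n^{-2\varepsilon}$ and $Q^{-1}\le p\le Q$. There is a prior for $m$ on $\mathcal H(\beta,Q)$ with the following property. Let $P_f$ be the law of the regression sample when $m$ is drawn from this prior and the error density is $f$. For every regular $\tilde f$ and every density $f$ such that $f-\tilde f$ is $t$-balanced,*

$$\mathrm{TV}(P_f,P_{\tilde f})\le C\Big[nH^2(f,\tilde f)\,\big(tn^{2\varepsilon}/\tau\big)^q\Big]^{1/2}+Cn^{-1}. \tag{14}$$

**Remark 1** For observed errors the corresponding bound is $[nH^2(f,\tilde f)]^{1/2}$. Thus, up to a small power of $n$, only a fraction $(t/\tau)^q$ of the regression sample helps to detect details of width $t<\tau$ near an endpoint. Pairs of close observations achieve this fraction, and the lemma shows that larger configurations do no better.

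**Remark 2** The analysis of (5) uses only the bound on $|Z|$ from Lemma 1. If additional structure of $m$ gives this bound with an exponent $\rho'\in(1/(2\alpha),1/2]$ in place of $\rho$, then the upper bound in (9) holds with $\rho'$.

## 4 Proof of Theorems 1–3

In the upper bounds we condition on the first $2n_1$ observations and suppose that the event in Lemma 1 occurs. Its complement adds $O(n^{-2})$ to the risk because the estimates are bounded. Projection onto $[0,2Q]$ cannot increase the loss.

*Proof of Theorem 1: upper bounds* We have $R_l=\xi_l+Z(X_l)$, with independent summands. Let $M_\pm:=E\hat M_\pm$, and let $X'$ be an independent copy of $X$. Then

$$\ln(s^4M_+M_-)=sb+\ln(s^2L_+)+\ln(s^2L_-)+\ln Ee^{s(Z(X)-Z(X'))}. \tag{15}$$

By Lemma 1, $s_1|Z|\le n^{-\varepsilon/2}$. Since $K\varepsilon\ge2$, Lemma 2 gives

$$D[\ln(s^4M_+M_-)]=b+O(s^{-\alpha}+n^{-1}),\qquad s_0\le s\le s_1 .$$

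After the averaging in (4), the remainder is $O(s_0^{-\alpha}/\ell+n^{-1})=o((n\ln n)^{-1/2})$.

Now apply Lemma 3 with $\omega_\pm=1$ and $Z_\pm=\pm Z$. The factors $e^{s(a+b)}$ and $e^{-sa}$ cancel in the ratios $\hat M_\pm/M_\pm$, and (12) becomes $\ell EW_l^2=v(f)+o(1)$. This proves the risk bound for $\hat b$. Asymptotic normality follows from Lindeberg's theorem, because $|W_l|\le Cs_1=o((n/\ell)^{1/2})$ and the projection is inactive with probability tending to one.

For the oracle the same argument applies with $Z=0$ and $s_1=n^{1/2-\varepsilon}$. Letting $\varepsilon\to0$ gives the upper bounds in (8) and (9).

*Proof of Theorem 1: lower bounds* For the regression sample this argument needs only $\rho\ge1/(2\alpha)$. Fix $A>0$ and set

$$\delta_n:=(n\ln n)^{-1/2},\qquad t_0:=n^{-1/(2\alpha)},\qquad 0\le\theta\le A\delta_n .$$

Then $\theta/t_0^\alpha\to0$, so Lemma 4 with the scale $t_0$ provides densities $f_\theta$. For the oracle put $t:=n^{-1/2}$. For the regression sample put $t:=\tau n^{-3\varepsilon}$, where $3\varepsilon<1/2-\rho$, and draw $m$ from the prior of Lemma 5. In both cases $t/t_0\to0$ and $\theta/t\to0$. Introduce the densities

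$$\bar f_\theta:=f_0+\theta g_{t_0},\qquad\tilde f_\theta:=f_0+\theta(g_{t_0}-g_t).$$

The function $g_{t_0}-g_t$ vanishes unless the distance to the nearer endpoint lies in $[t/2,t_0]$. It equals one when this distance lies in $[t,t_0/2]$, and its $k$th derivative is $O(\lambda^{-k})$. Hence $\tilde f_\theta$ is regular, $\tilde f_\theta/f_0\to1$ uniformly, and the Fisher information of this family is

$$\int(g_{t_0}-g_t)^2/\tilde f_\theta=(1+o(1))\,v_0\ln(t_0/t) \tag{16}$$

uniformly in $\theta$.

Replacing $f_\theta$ by $\tilde f_\theta$ changes the law of the data by $o(1)$ in total variation, uniformly in $\theta$. Indeed, passing from $f_\theta$ to $\bar f_\theta$ costs at most $Cn\theta^2=o(1)$ by Lemma 4. For the oracle, passing from $\bar f_\theta$ to $\tilde f_\theta$ costs at most $Cn\theta t=o(1)$. For the regression sample, $\bar f_\theta-\tilde f_\theta=\theta g_t$ is $t$-balanced, and $nH^2(\bar f_\theta,\tilde f_\theta)=O(1)$ by (13). So (14) bounds the cost by $O(n^{-q\varepsilon/2}+n^{-1})$.

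Given an estimator $\tilde b$, let $\tilde\theta$ be the projection of $(\tilde b-b_0)/v_0$ onto $[0,A\delta_n]$. By Lemma 4,

$$v_0|\tilde\theta-\theta|\le|\tilde b-b(f_\theta)|+C\theta^2. \tag{17}$$

Since $(\tilde\theta-\theta)^2\le A^2\delta_n^2$, the risks of $\tilde\theta$ under $f_\theta$ and $\tilde f_\theta$ differ by $o(\delta_n^2)$. Under $\tilde f_\theta$, the statistic $\tilde\theta$ is a randomized estimator based on the errors, because the law of $m$ and the predictors does not depend on $\theta$.

The van Trees inequality (Gill and Levit, 1995) states that the Bayes quadratic risk is at least $1/(n\bar I+I_0)$. Here $\bar I$ is the prior mean of the Fisher information of one observation, and $I_0$ is the Fisher information of the prior. The squared-sine prior on $[0,A\delta_n]$ has $I_0=4\pi^2/(A\delta_n)^2$. Combining this with (16), (17) and $v(f_\theta)\to v_0$, we get

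$$n\ln n\ \sup\frac{E(\tilde b-b)^2}{v(f)}\ \ge\ \Big[\frac{\ln(t_0/t)}{\ln n}+\frac{4\pi^2}{v_0A^2}\Big]^{-1}-o(1), \tag{18}$$

where $o(1)$ does not depend on $\tilde b$.

The ratio $\ln(t_0/t)/\ln n$ equals $1/2-1/(2\alpha)$ for the oracle and $\rho+3\varepsilon-1/(2\alpha)$ for the regression sample. Let $n\to\infty$, then $A\to\infty$, then $\varepsilon\to0$. The argument used one fixed $p$ and densities that converge to $f_0$ together with their endpoints and slopes, so it also proves the last assertion of the theorem. □

*Proof of Theorem 2* The condition $\rho\le1/(2\alpha)$ implies $t_*\le\tau$, and therefore

$$t_*^{2\alpha}=n^{-1}(\tau/t_*)^q\ge n^{-1}. \tag{19}$$

Relation (10) says that $\mathcal R_n=t_*^{2\alpha}n^{o(1)}$.

We begin with the upper bound. Let $\Omega$ be the event that two independent predictors $X,X'$ lie in the same cell. Its probability is of order $h_1^d$, and

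$$M(s):=E\check M(s)=P(\Omega)\,e^{sb}L_+(s)L_-(s)\,E\{e^{s(Z(X)-Z(X'))}\mid\Omega\}.$$

Given $\Omega$, the difference $Z(X)-Z(X')$ is symmetric, and by Lemma 1 it is bounded by $Ct_*n^{-\varepsilon}\ln n$. The operator $D$ annihilates constants. Lemma 2 and (19) therefore give $D[\ln(s^4M(s))]=b+O(t_*^\alpha)$ at $s=1/t_*$.

Let $s=j/t_*$ with $1\le j\le J$. After division by $M(s)$, a summand in (6) is at most

$$Cs^4h_1^{-d}\,I(X_l,X_{l'}\text{ lie in the same cell})\,e^{-s(U_{+,l}+U_{-,l'})}.$$

Its second moment is at most $Cs^4h_1^{-d}$. Its conditional mean given either observation has second moment at most $Cs^2$. Further, $nh_1^d$ is of order $\tau^{-2}(t_*n^{-\varepsilon}/\tau)^{q-2}$. The variance formula for a two-sample U-statistic and (19) yield

$$\mathrm{Var}\big(\check M(s)/M(s)\big)\le C\Big[\frac{s^2}n+\frac{s^4}{n^2h_1^d}\Big]\le Ct_*^{2\alpha-2}n^{(q-2)\varepsilon}.$$

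By Chebyshev's inequality, with probability at least $1-Cn^{-2\varepsilon}$ we have $|\check M/M-1|\le t_*^{\alpha-1}n^{q\varepsilon/2}$ at all $J$ points. For small $\varepsilon$ this bound tends to zero. The number computed from this pair of groups is then within $Ct_*^\alpha n^{q\varepsilon/2}$ of $b$.

The median can violate this bound only if at least $K+1$ of the $J$ independent numbers do. That event has probability at most $Cn^{-2\varepsilon(K+1)}\le Cn^{-4}$. Hence $E(\check b-b)^2\le Ct_*^{2\alpha}n^{q\varepsilon}$. Since $2/Q\le v(f)\le 2Q$, the same bound holds for the normalized risk.

For the lower bound, take $t:=t_*n^{-2\varepsilon}$ with $\varepsilon<1/4$, so that $n^{-1}\le t\le\tau n^{-2\varepsilon}$. Put $\theta:=t^\alpha/\ln n$, and let $f_\theta$ be given by Lemma 4. By (13) and (19),

$$nH^2(f_\theta,f_0)(tn^{2\varepsilon}/\tau)^q\le Cnt^{2\alpha}(t_*/\tau)^q=Cn^{-4\alpha\varepsilon}.$$

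Lemma 5 gives $\mathrm{TV}(P_{f_\theta},P_{f_0})\to0$, while the two support lengths differ by $(1+o(1))v_0\theta$. Le Cam's two-point argument yields

$$\mathcal R_n\ge c\theta^2=c\,t_*^{2\alpha}n^{-4\alpha\varepsilon}\ln^{-2}n .$$

Since $\varepsilon$ is arbitrarily small, (10) follows.

If $\rho<1/(2\alpha)$, then $2\alpha(1+q\rho)/(2\alpha+q)<1$, so $\mathcal R_n^*/\mathcal R_n\to0$. If $\rho=1/(2\alpha)$, then (18) gives $\mathcal R_n\,n\ln n\to\infty$, with the same conclusion. □

*Proof of Theorem 3* Assumption C covers model (1) under Assumptions A and B with $\alpha=2$, $\beta=d=1$ and the uniform design. In that submodel $B=b$ and $V=v(f)$, so Theorem 1 gives the lower bound.

For the upper bound, put $U_\pm:=\pm(y_\pm(X)-Y)$. Then $\hat U_\pm=U_\pm-Z_\pm(X)$, and (7) has the form required in Lemma 3. Applying Lemma 2(a) conditionally on $X$ gives

$$s^2M_\pm(s)=(1+O(s^{-1}))\int_0^1p\,c_\pm\omega_\pm\,e^{sZ_\pm}dx .$$

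Apply Lemma 2(b) under the probability density proportional to $p\,c_\pm\omega_\pm$, and then use Lemma 1(b). For $s_0\le s\le s_1$ we obtain

$$D[\ln(s^2M_\pm(s))]=\frac{\int p\,c_\pm\omega_\pm Z_\pm}{\int p\,c_\pm\omega_\pm}+O(s^{-2}+n^{-1})=\int_0^1Z_\pm\,dx+O\big(s^{-2}+n^{-8/15}\ln^2n\big).$$

Since $\int(Z_++Z_-)=B-\int(\hat y_+-\hat y_-)$, the nonrandom part of $\hat B-B$ is $o((n\ln n)^{-1/2})$. By Lemma 1(b), the right side of (12) is $V+o(1)$. Also $\ell=(1/12-\varepsilon)\ln n$. Lemma 3 now gives the risk bound for $\hat B$, and letting $\varepsilon\to0$ proves (11). □

## 5 Proof of Lemmas 1–5

*Proof of Lemma 1* (a) Rescale a cube to the unit cube. Let $\mathbf x$ be the vector of monomials of degree at most $\lceil\beta\rceil-1$ in the new coordinates, and let $m_0$ be the Taylor polynomial of $m$ of this degree at the center. In the new coordinates, both $m-m_0$ and its Hölder constant of order $\min(\beta,1)$ are $O(\tau)$.

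The coefficient vector of $\hat m-m_0$ is $\mathbf G^{-1}\mathbf u$, where

$$\mathbf G:=(n_1h_0^d)^{-1}\sum\mathbf x_l\mathbf x_l^{\top},\qquad\mathbf u:=(n_1h_0^d)^{-1}\sum\mathbf x_l\,(Y_l-m_0(X_l)),$$

and the sums are over $l\le n_1$ with $X_l$ in the cube. The smallest eigenvalue of $E\mathbf G$ is at least $c$, and $E\mathbf u=O(\tau)$. All summands are bounded, and an observation falls into the cube with probability $O(h_0^d)$.

By Bernstein's inequality, with probability at least $1-Cn^{-3}$, all entries of $\mathbf G$ and $\mathbf u$ are within $C[\ln n/(n_1h_0^d)]^{1/2}\le C\tau\ln n$ of their means. On this event the coefficients of $\hat m-m_0$ are $O(\tau\ln n)$, which gives both inequalities. A union bound over the cubes finishes the proof.

(b) Put $z:=C_0n^{-1/3}\ln n$. An observation falls into a given interval of length $h_0$ and has $U_+\le z$ with probability at least $ch_0z^2$. For large $C_0$, the probability that none of the first $n_1$ observations does so is at most $n^{-3}$. The same is true for $U_-$. Since $y_\pm$ are Lipschitz, the bound on $Z_\pm$ follows.

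Now condition on these observations. Given $X=x$, the variable $U_\pm$ has density $c_\pm(x)u+O(u^2)$ for small $u>0$, and $Z_\pm=o(h_2)$. Therefore

$$P(2h_2<\hat U_\pm\le3h_2\mid X=x)-P(h_2<\hat U_\pm\le2h_2\mid X=x)=c_\pm(x)h_2^2+O(h_2^3).$$

The function $p\,c_\pm$ is Lipschitz, so $(N_{\pm,2}-N_{\pm,1})/(n_1h_2^3)$ has mean $p\,c_\pm+O(h_2)$. By Bernstein's inequality, its deviation from the mean is at most $C[\ln n/(n_1h_2^3)]^{1/2}\le Cn^{-1/5}\ln n$, simultaneously for all bins and with the required probability. Finally, $p\,c_\pm\in[Q^{-2},Q^2]$, so the projection does not increase the error. □

*Proof of Lemma 2* (a) Let $k:=\lceil\alpha\rceil-1$. Taylor's formula gives

$$f(a+u)=\sum_{j=1}^kf^{(j)}(a)u^j/j!+O(u^\alpha).$$

This holds for all $u\ge0$, because for $u>b\ge Q^{-1}$ the polynomial itself is $O(u^\alpha)$. Integration against $s^2e^{-su}$ yields

$$s^2L_-(s)=\sum_{j=1}^kf^{(j)}(a)s^{1-j}+O(s^{1-\alpha}),$$

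which proves the first relation. Since $c_-\ge Q^{-1}$ and $k\ge\alpha-1$, the logarithm of the right side is a polynomial in $1/s$ of degree less than $k$, plus $O(s^{1-\alpha})$. The operator $D$ annihilates the polynomial and turns the remainder into $O(s^{-\alpha})$. The upper endpoint is treated in the same way.

(b) The derivative of order $K+1$ of $\ln Ee^{sZ}$ is a cumulant of an exponentially tilted law on $[-z,z]$, so it is bounded by $Cz^{K+1}$. Hence $\ln Ee^{sZ}$ equals $sEZ$, plus a linear combination of $s^2,\dots,s^K$, plus $O((sz)^{K+1})$. Applying $D$ proves the claim. □

*Proof of Lemma 3* We omit the subscript $\pm$ when one endpoint is considered. Put $\bar\omega:=\omega(X)/E\{\omega(X)c(X)\}$. By Lemma 2(a), uniformly for $s_0\le s\le Js_1$,

$$\Lambda(s):=\omega(X)e^{s(Z(X)-U)}/M(s)=\bar\omega\,s^2e^{-sU}(1+O(n^{-c})). \tag{20}$$

The conditional density of $U$ is at most $Qu$. Thus $e^{-Cs}\le\Lambda(s)\le Cs^2$, and $E\Lambda^k(s)\le Cs^{2k-2}$ for $k=2,4$.

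Let $\delta(s):=\hat M(s)/M(s)-1$. The moment bounds give $E\delta^4(s)\le Cs^4/n^2$. Bernstein's inequality gives

$$P(|\delta(s)|>1/2)\le2e^{-cn/s^2}\le2e^{-cn^{2\varepsilon}}.$$

Together with the deterministic bounds on $\Lambda$, these inequalities show that $\ln(1+\delta(s))-\delta(s)$ has $L_2$ norm at most $Cs^2/n$. By Minkowski's inequality, replacing $\ln(1+\delta)$ by $\delta$ in the integral produces a remainder with $L_2$ norm at most $Cs_1/n\le Cn^{-1/2-\varepsilon}$.

The linear part is the average of iid copies of $W=W_-+W_+$, where

$$W_\pm:=\ell^{-1}\sum_jw_j\int_{s_0}^{s_1}\Lambda_\pm(js)\,s^{-2}ds .$$

Since $E\Lambda=1$ and $\sum_jw_j=0$, we have $EW_\pm=0$. Clearly $|W_\pm|\le Cs_1$.

The $L_2$ norm of $e^{-sU}$ is $O(1/s)$, so the error term in (20) contributes $O(n^{-c})$ to the $L_2$ norm of $W_\pm$. The main term of $\ell W_\pm$ is

$$\bar\omega\,\frac{\Phi(s_0U)-\Phi(s_1U)}{U},\qquad\Phi(x):=\sum_jw_j\,j\,e^{-jx}.$$

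Here $\Phi(0)=1$, and hence $\int_0^\infty[\Phi(x)-I(x\le1)]^2x^{-1}dx<\infty$. Using the bound $Qu$ for the density of $U$ again, we conclude that

$$\ell W_\pm-\bar\omega_\pm U_\pm^{-1}I(s_1^{-1}<U_\pm\le s_0^{-1})$$

is bounded in $L_2$.

Given $X$, the second moment of $U_\pm^{-1}I(s_1^{-1}<U_\pm\le s_0^{-1})$ is $c_\pm(X)\ell+O(1)$. The two indicators cannot both equal one, because $U_-+U_+\ge Q^{-1}$. Since $\ell\to\infty$, this proves (12). □

*Proof of Lemma 4* Extend $f_0$ from $[a_-,a_+]$ to a smooth function $F_0$ on the line. Just outside the support, $F_0$ is negative. The function $F_0+\theta$ has zeros

$$a_\pm(\theta)=a_\pm\pm\theta/c_\pm+O(\theta^2).$$

Let $\Gamma_\theta$ equal $F_0+\theta$ on $[a_-(\theta),a_-)\cup(a_+,a_+(\theta)]$ and zero elsewhere. Then $0\le\Gamma_\theta\le\theta$ and $\int\Gamma_\theta\le C\theta^2$.

Choose smooth functions $\zeta_0,\dots,\zeta_{K-1}$ supported on $[1/2,1]$ such that $\int x^j\zeta_k(x)dx=I(j=k)$ for $0\le j,k<K$. At the lower endpoint define the correction

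$$\sum_{k=0}^{K-1}t^{-1}\zeta_k\Big(\frac{u-a_-}t\Big)\int_{x<a_-}\Big(\frac{x-a_-}t\Big)^k\Gamma_\theta(x)\,dx,$$

and define it symmetrically at the upper endpoint. Since $\theta/t$ is small, the integrals here are $O(\theta^2)$. Thus the corrections have size $O(\theta^2/t)=O(\theta)$ and $L_1$ norm $O(\theta^2)$.

Let $f_\theta$ be $f_0+\theta g_t+\Gamma_\theta$ minus the two corrections. By construction $f_\theta-f_0$ is $t$-balanced. Since $K\ge2$, the function $f_\theta$ integrates to one and has zero mean.

On $[a_-(\theta),a_+(\theta)]$, within $t/2$ of $a_\pm$, we have $f_\theta=F_0+\theta\ge0$. On the rest of this interval $f_\theta\ge ct-C\theta>0$. On the whole interval $f_\theta-F_0$ is smooth and has Hölder norm $O(\theta/t^\alpha)$. The pivot satisfies the bounds in Assumption B strictly, so $f_\theta\in\mathcal F_\alpha$. The remaining claims follow from the formula for $a_\pm(\theta)$ and the bounds on $\Gamma_\theta$ and the corrections. □

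*Proof of Lemma 5* We reveal the approximate distance of each error from the endpoints. An observation is then informative only if the other observations determine the value of $m$ at its predictor almost to within $t$. The last step bounds the probability that this happens.

*Step 1: the prior.* Set $T:=tn^\varepsilon$. Let $r:=T$ if $\beta\le1$, and $r:=\tau n^{-\varepsilon}$ if $\beta>1$. In both cases $T\le r\le\tau n^{-\varepsilon}$. Put

$$h:=r^{1/\beta},\qquad\mu:=nh^dr^2=(r/\tau)^{2+d/\beta}\le n^{-2\varepsilon}.$$

Let $\varphi$ be a smooth function with values in $[0,1]$ that equals one on $[-1/2,1/2]^d$ and vanishes outside $[-1,1]^d$. Define

$$m_\eta(x):=r\sum_{\mathbf k}\varphi(x/h-\mathbf k)\big[\eta_{\mathbf k,0}+\eta_{\mathbf k,1}\cdot(x/h-\mathbf k)\big].$$

The sum is over the finitely many $\mathbf k\in\mathbb Z^d$ whose terms do not vanish on $[0,1]^d$, and $\eta_{\mathbf k,1}\in\mathbb R^d$. Let the coordinates of $\eta$ be iid, with a density whose square root is smooth and supported on $[-c,c]$. The bumps have bounded overlap, so $m_\eta\in\mathcal H(\beta,Q)$ for small $c$. Note that $m_\eta$ is linear in $\eta$.

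*Step 2: labels.* Take a smooth dyadic partition of unity $\sum_{k=0}^{k^*}\chi_k^2=1$ on the line, with $\chi_k\ge0$ and $2^{k^*}t$ of order one, such that:

- $\chi_0=1$ where $\lambda\le t$, and $\chi_0=0$ where $\lambda\ge4t$;
- for $k\ge1$, the function $\chi_k$ vanishes unless $2^{k-1}t\le\lambda\le C2^kt$, equals one on an interval of length at least $c2^kt$, and satisfies $|\chi_k^{(j)}|\le C(2^kt)^{-j}$ for $j\le K$.

The difference $f-\tilde f$ integrates to zero and is supported where $\chi_0=1$. Hence $\pi_k:=\int f\chi_k^2=\int\tilde f\chi_k^2$, and this number is of order $(2^kt)^2$.

Generate each error by drawing a label $k$ with probability $\pi_k$ and then drawing from $f\chi_k^2/\pi_k$, or from $\tilde f\chi_k^2/\pi_k$ respectively. These two densities coincide for $k\ge1$. For $k=0$ their difference $\Delta:=(f-\tilde f)/\pi_0$ is $t$-balanced, and their squared Hellinger distance is $H^2(f,\tilde f)/\pi_0$.

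Put $r_l:=2^kt$ if observation $l$ has label $k\ge1$, and $r_l:=0$ if it has label zero. Then

$$P(r_l\le x)\le Cx^2\quad\text{for }x\ge t. \tag{21}$$

Regularity gives $|(\tilde f^{1/2})^{(j)}|\le C\lambda^{1/2-j}$. Therefore, if $r_l>0$, the conditional error density $f_l$ satisfies

$$\big\|(f_l^{1/2})^{(j)}\big\|_2\le Cr_l^{-j},\qquad j\le K. \tag{22}$$

Call an index $i$ *free* if there is a coefficient vector $\gamma$ such that

$$m_\gamma(X_i)=T,\qquad|\gamma|^2+\sum_{l\ne i}m_\gamma^2(X_l)/r_l^2\le C_1 . \tag{23}$$

If $r_l=0$, this is understood to require $m_\gamma(X_l)=0$. Whether $i$ is free does not depend on its own label. In Step 4 we show that, for a sufficiently large constant $C_1$,

$$P(i\text{ is not free})\le C(tn^{2\varepsilon}/\tau)^q. \tag{24}$$

*Step 3: changing the error densities.* The predictors and labels have the same law under $f$ and $\tilde f$. Condition on them, and change the densities of the errors with label zero from one version to the other.

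First make the change for all indices that have label zero and are not free. Their expected number is $n\pi_0P(i\text{ is not free})$. By subadditivity of $H^2$, Jensen's inequality and (24), the expected cost in total variation is at most the first term in (14).

Next make the change for the free indices with label zero, one at a time. For such an index $i$, the joint density of the responses changes by

$$\int\Delta(y_i-m_\eta(X_i))\,F\,d\eta, \tag{25}$$

where $F$ is the prior density of $\eta$ multiplied by $\prod_{l\ne i}f_l(y_l-m_\eta(X_l))$. Because $\Delta$ is $t$-balanced, $\Delta=G^{(K)}$ for a function $G$ supported on the same two intervals, and $\|G\|_1\le(2t)^K\|\Delta\|_1\le2(2t)^K$.

Take $\gamma$ from (23). Along every line parallel to $\gamma$, the factors of $F$ with label zero are constant, so $F$ is $K$ times differentiable and compactly supported there. Integrating by parts $K$ times in this direction turns (25) into

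$$T^{-K}\int G(y_i-m_\eta(X_i))\,\partial_\gamma^KF\,d\eta .$$

The $L_1$ norm of (25) is therefore at most $2(2t/T)^K\|\partial_\gamma^KF\|_1$. The last norm is taken with respect to $\eta$ and the $y_l$, $l\ne i$.

To bound it, substitute $u_l=y_l-m_\eta(X_l)$ and integrate out the variables with label zero. We obtain $\|\partial_{\gamma^*}^K\Pi\|_1$. Here $\Pi=\prod_j\Pi_j$ is the product of the prior densities of the coordinates of $\eta$ and the densities $f_l$ with $r_l>0$. The direction $\gamma^*$ consists of $\gamma$ and the numbers $-m_\gamma(X_l)$.

Let $\Xi_j$ be independent variables whose densities are proportional to the squared moduli of the Fourier transforms of $\Pi_j^{1/2}$. They are symmetric, and $E\Xi_j^{2k}=\|(\Pi_j^{1/2})^{(k)}\|_2^2$. For $1\le k\le K$, Plancherel's identity and the inequalities of Khintchine and Minkowski give

$$\big\|\partial_{\gamma^*}^k\Pi^{1/2}\big\|_2^2=E\Big(\sum_j\gamma_j^*\Xi_j\Big)^{2k}\le C\Big[\sum_j(\gamma_j^*)^2\big(E\Xi_j^{2k}\big)^{1/k}\Big]^k\le C .$$

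The last inequality uses (22) and (23). The Leibniz rule for $\Pi^{1/2}\cdot\Pi^{1/2}$ and the Cauchy–Schwarz inequality now yield $\|\partial_{\gamma^*}^K\Pi\|_1\le C$.

Each free index thus costs at most $Cn^{-K\varepsilon}\le Cn^{-2}$. Summing over the indices gives the second term in (14).

*Step 4: verification of (24).* Condition on $X_i$, and choose $\mathbf k$ with $X_i/h-\mathbf k\in[-1/2,1/2]^d$. Call $l\ne i$ a *neighbor* if $X_l/h-\mathbf k\in[-1,1]^d$. Put

$$z_l:=(X_l-X_i)/h,\qquad\nu_l:=r_l/r,\qquad\kappa:=T/r\le1 .$$

For neighbors, $|z_l|\le C$. By (21),

$$nP(l\text{ is a neighbor},\ \nu_l\le x)\le C\mu x^2\quad\text{for }x\ge t/r. \tag{26}$$

Let $S$ be the sum of $\min(1,\nu_l^{-2})$ over the neighbors. Since $\nu_l\le Cn$, summing (26) over dyadic values of $x\ge1$ gives $ES\le C\mu\ln n$.

For an affine function $\psi(z)=\psi_0+\psi_1\cdot z$, write $|\psi|$ for the Euclidean norm of $(\psi_0,\psi_1)$. The function $r\varphi(x/h-\mathbf k)\psi((x-X_i)/h)$ equals $m_\gamma$ for some $\gamma$ with $|\gamma|\le C|\psi|$. Thus, with $C_1$ chosen accordingly, $i$ is free whenever there is $\psi$ with

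$$\psi_0=\kappa,\qquad|\psi|\le1,\qquad\sum_{\text{neighbors}}\psi^2(z_l)/\nu_l^2\le C . \tag{27}$$

Suppose first that $\beta\le1$. Then $\kappa=1$, and $\psi\equiv1$ satisfies (27) whenever $S<1$. By Markov's inequality,

$$P(S\ge1)\le C\mu\ln n=C(tn^\varepsilon/\tau)^q\ln n,$$

which implies (24).

Now suppose that $\beta>1$. Then $\kappa=tn^{2\varepsilon}/\tau$, and we must prove the bound $C\kappa^{d+2}$. Put $C_2:=(d+2)/\varepsilon$ and $\kappa':=2C_2\kappa$. We may assume $\kappa'\le1$, since otherwise the bound is trivial.

The variable $S$ is a sum of independent terms with values in $[0,1]$, so $En^{\varepsilon S}\le\exp(n^\varepsilon ES)\le C$. Since $\kappa\ge n^{-1}$,

$$P(S>C_2)\le Cn^{-d-2}\le C\kappa^{d+2}.$$

Let $\mathcal N$ be the set of neighbors with $\nu_l\le1$. On the event $S\le C_2$, this set has at most $C_2$ elements, and the other neighbors contribute at most a constant to the sum in (27). Hence, on this event, $i$ is free whenever

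$$\max\{\psi_0:\ |\psi|\le1,\ |\psi(z_l)|\le\nu_l\text{ for }l\in\mathcal N\}\ge\kappa,$$

because a maximizer can be scaled down to have $\psi_0=\kappa$.

Apply the minimax theorem to $\psi_0-\sum_{l\in\mathcal N}e_l\psi(z_l)+\sum_{l\in\mathcal N}|e_l|\nu_l$, with $\psi$ in the unit ball and real $e_l$. It shows that the maximum above equals

$$\inf_{(e_l)}\Big\{\Big|\Big(1-\sum_{l\in\mathcal N}e_l,\ \sum_{l\in\mathcal N}e_lz_l\Big)\Big|+\sum_{l\in\mathcal N}|e_l|\nu_l\Big\}.$$

So if $S\le C_2$ and $i$ is not free, there are numbers $e_l$ such that

$$\Big|1-\sum e_l\Big|<\kappa,\qquad\Big|\sum e_lz_l\Big|<\kappa,\qquad|e_l|\nu_l<\kappa\ \text{ for all }l\in\mathcal N .$$

As $\kappa\le1/2$, the largest of the $|e_l|$, say $|e_j|$, is at least $1/(2C_2)$. Dividing by $e_j$, we find that

$$\nu_j\le\kappa'\quad\text{and}\quad z_j\in\mathcal Z_j:=[-\kappa',\kappa']^d+\sum_{l\in\mathcal N\setminus\{j\}}\min(1,\kappa'/\nu_l)\,[-z_l,z_l]. \tag{28}$$

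The set $\mathcal Z_j$ is a Minkowski sum of segments. Its volume is the sum of the volumes of the parallelepipeds spanned by all choices of $d$ of these segments (Shephard, 1974). With $\Theta_l:=I(l\in\mathcal N)\min(1,\kappa'/\nu_l)$, this gives

$$\mathrm{vol}(\mathcal Z_j)\le C\sum_{k=0}^d(\kappa')^{d-k}\sum_{l_1<\dots<l_k}\Theta_{l_1}\cdots\Theta_{l_k}.$$

The $\Theta_l$ are independent. Summing (26) over dyadic values of $x$ between $\kappa'$ and $1$ yields $\sum_lE\Theta_l\le C\mu\kappa'$. Therefore $E\,\mathrm{vol}(\mathcal Z_j)\le C\kappa^d$.

For a fixed $j$, the predictor $X_j$, the label of observation $j$ and the set $\mathcal Z_j$ are independent. By (21) and $p\le Q$, the event (28) has probability at most $C(r\kappa)^2h^d\kappa^d$. Summing over $j$ gives $C\mu\kappa^{d+2}$. This verifies (24) and completes the proof. □
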